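# A short proof of the guarantees for private top-K pattern mining

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bhaskar, Laxman, Smith and Thakurta showed that the $K$ most frequent patterns of a data set can be released accurately and with differential privacy, either by repeated exponential sampling or by a single round of Laplace noise. We give one short privacy proof for both algorithms. In each, the probability of an output list is the exponential weight of the list times a factor that is nonincreasing in *every* frequency. Privacy follows from this in one line. The proof needs no coupling, composition theorem, Gumbel representation or sensitivity lemma for truncated frequencies. We also prove the utility and running time guarantees, so the whole result is recovered with its original constants.

## 1. INTRODUCTION

In frequent itemset mining (FIM), the data consist of $n$ *transactions*, each a subset of an alphabet of $m$ items. The *frequency* of an itemset is the fraction of transactions containing it. Among the $U=\binom m\ell$ itemsets of size $\ell$, one wants the $K$ most frequent, together with their frequencies.

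When transactions belong to individuals, the answer has to be randomized. One transaction can affect all $U$ frequencies, so protecting each frequency separately requires noise proportional to $U$. Bhaskar et al. [1] gave two algorithms whose noise is proportional only to $K$. Their main result is that both are $\epsilon$-differentially private and, with any fixed confidence, find the top $K$ itemsets up to a frequency error of $O(K\log U/\epsilon n)$. To avoid enumerating all itemsets, both algorithms first raise the low frequencies to a common floor that depends on the data.

### 1.1 Contributions

We reprove this result for the same two algorithms.

**Privacy.** Theorem 2 contains Theorems 1 and 5 of [1]. It holds even when the order of the selected itemsets is published. This is where the simplification lies: the analysis of selection consists of two formulas that are visibly monotone, followed by the single line (4).

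**Utility and efficiency.** Theorems 3 and 4 contain Theorems 2, 3, 6 and 7 of [1], and Theorem 1 contains its running time bounds. These parts use standard arguments, which we give in full.

**Techniques.** Earlier analyses of noisy top-$K$ selection move the winners and the losers differently, either by shifting the winners' noise or by finding a worst neighboring input. We instead divide the probability of a list by its exponential weight. The quotient responds to all scores in the same direction. Since truncation is monotone, this property passes directly to the true frequencies. The argument of McSherry and Talwar [12] for a single exponential draw then applies to the entire selection step of either algorithm.

Sec. 2 fixes definitions and Sec. 3 contains the algorithms and all proofs. Sec. 4 treats general scores, Sec. 5 compares the argument with earlier proofs, and Sec. 6 concludes.

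## 2. DIFFERENTIAL PRIVACY

Two data sets of $n$ transactions are *neighbors* if one is obtained from the other by replacing one transaction.

DEFINITION 1 ([6]). *An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\Pr[\mathcal A(T')\in\mathcal O]\le e^{\epsilon}\Pr[\mathcal A(T)\in\mathcal O]$ for all neighbors $T,T'$ and every event $\mathcal O$.*

Number the itemsets $1,\dots,U$. Let $f\in\mathbb R^U$ be the vector of their frequencies and $f_{(K)}$ its $K$-th largest entry. Inequalities between vectors are coordinatewise, and $f+t$ means that the real number $t$ is added to every coordinate. The frequency vectors of neighbors satisfy

$$f-\Delta\le f'\le f+\Delta,\qquad \Delta=1/n.$$

**Laplace noise.** The distribution $Lap(b)$ has density $e^{-|z|/b}/2b$. For $t\ge0$, each of its two tails beyond distance $t$ from the origin has mass $\frac12e^{-t/b}$. We write $\Phi$ for the distribution function of $Lap(1)$.

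## 3. PRIVATE FIM ALGORITHMS

Fix $\epsilon>0$, $1\le K\le U$ and an error parameter $\gamma>0$, none of which depends on the contents of the data. The following are the soundness and completeness requirements of [1].

DEFINITION 2. *A set of $K$ itemsets is $\gamma$-correct if each of its members has frequency greater than $f_{(K)}-\gamma$, and it contains every itemset of frequency greater than $f_{(K)}+\gamma$.*

### 3.1 The two algorithms

Put

$$\lambda=\frac{4K\Delta}{\epsilon}=\frac{4K}{\epsilon n},\qquad \mu=\frac{2K\Delta}{\epsilon}=\frac{2K}{\epsilon n}.$$

The algorithms of [1] differ only in their second step. We measure scores in units of $\lambda$.

1. **Preprocessing.** Give itemset $i$ the truncated frequency $\hat f_i=\max\{f_i,\ f_{(K)}-\gamma\}$ and the score $x_i=\hat f_i/\lambda$.
2. **Selection.** Choose a list $\sigma=(i_1,\dots,i_K)$ of distinct itemsets.
   - *Algorithm 1:* draw $K$ times without replacement, with probabilities proportional to $e^{x_i}$.
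   - *Algorithm 2:* draw independent $Z_i\sim Lap(1)$, and list the itemsets with the $K$ largest values of $x_i+Z_i$ in decreasing order. Ties have probability zero.
3. **Perturbation.** Output each $i_r$ with an estimate $y_r$, equal to $f_{i_r}$ plus fresh independent $Lap(\mu)$ noise.

### 3.2 Implementation and runtime analysis

The privacy and utility proofs do not depend on this subsection.

Preprocessing uses a non-private miner to list the $K'\ge K$ itemsets of frequency above $f_{(K)}-\gamma$. All unlisted itemsets have the same score. As is implicit in [1], we charge unit cost for a real operation, a uniform random real, a containment test, and a uniform draw of an unused unlisted itemset. The last operation is needed only when an unlisted itemset is selected, so never when the output is $\gamma$-correct.

THEOREM 1. *After preprocessing, the selected set and its estimates can be produced in time $O(K'+K\log K'+Kn)$ for Algorithm 1, and $O(K'+Kn)$ for Algorithm 2.*

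PROOF. Computing the $K$ true frequencies for step 3 costs $O(Kn)$.

For Algorithm 1 we use the data structure of [1]. Build, in time $O(K')$, a balanced binary tree with a leaf for each listed itemset and one leaf for all unlisted ones. Each node stores the total weight of the unused itemsets below it. A draw descends the tree, choosing children in proportion to their weights, and picks uniformly within the leaf reached. It then subtracts the chosen itemset's weight along the path. Each draw costs $O(1+\log K')$.

For Algorithm 2 we use order statistics, as in [15]. Only the $k=\min\{K,U-K'\}$ largest noise values of unlisted itemsets matter. The maximum of $s$ independent uniforms on $(0,v)$ is distributed as $vV^{1/s}$, with $V$ uniform on $(0,1)$. Given that maximum, the others are independent and uniform below it. Iterating and applying $\Phi^{-1}$ generates the $k$ values in time $O(k)$. Linear-time selection [2] now finds the largest $K$ of the $K'+k\le2K'$ noisy scores. By symmetry, the winning unlisted values belong to uniformly random distinct unlisted itemsets. □

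### 3.3 Privacy analysis

The algorithms are defined for every $f\in\mathbb R^U$. Maxima and order statistics preserve order and commute with adding a constant. Hence

$$x(f)\text{ is nondecreasing in }f,\qquad x(f+t)=x(f)+t/\lambda. \tag{1}$$

Fix either algorithm and a list $\sigma=(i_1,\dots,i_K)$. Let $P(f)$ be the probability of selecting $\sigma$, and define $R(f)$ by

$$P(f)=W(f)\,R(f),\qquad W(f)=e^{x_{i_1}+\dots+x_{i_K}}.$$

LEMMA 1. *$R$ is nonincreasing in every coordinate of $f$.*

PROOF. For Algorithm 1, multiplying the probabilities of the $K$ draws gives

$$R=\prod_{r=1}^K\Big(\sum_{j\notin\{i_1,\dots,i_{r-1}\}}e^{x_j}\Big)^{-1}. \tag{2}$$

For Algorithm 2, integrate over the noisy scores $v_1>\dots>v_K$ of $i_1,\dots,i_K$, requiring all other noisy scores to lie below $v_K$. Since $e^{-s}e^{-|v-s|}=\min\{e^{-v},e^{v-2s}\}$ for real $s$ and $v$,

$$R=\int_{v_1>\dots>v_K}\ \prod_{r=1}^K\tfrac12\min\{e^{-v_r},\,e^{v_r-2x_{i_r}}\}\ \prod_{j\notin\sigma}\Phi(v_K-x_j)\ dv. \tag{3}$$

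Every factor in (2) and (3) is nonnegative and nonincreasing in $x$, and $x$ is nondecreasing in $f$. □

THEOREM 2. *Algorithms 1 and 2 are $\epsilon$-differentially private.*

PROOF. By (1), $W$ is nondecreasing and $W(f+t)=e^{Kt/\lambda}W(f)$. Also $P(f+t)=P(f)$, because a common shift of the scores affects neither selection rule. So if $f-\Delta\le f'\le f+\Delta$, then

$$P(f')\ \le\ W(f+\Delta)\,R(f-\Delta)\ =\ e^{2K\Delta/\lambda}\,P(f-\Delta)\ =\ e^{\epsilon/2}\,P(f). \tag{4}$$

The full output has density $P(f)\prod_{r=1}^K\frac1{2\mu}e^{-|y_r-f_{i_r}|/\mu}$ at $(\sigma,y)$. By the triangle inequality, replacing $f$ with $f'$ multiplies the product over $r$ by at most $e^{K\Delta/\mu}=e^{\epsilon/2}$. The density therefore grows by a factor of at most $e^\epsilon$ at every point. Summing over $\sigma$ and integrating over $y$ gives the same bound for every event. □

### 3.4 Utility analysis

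Let $S$ be the selected set. Let $H$ be a fixed set of $K$ itemsets of highest true frequency, with ties broken arbitrarily.

LEMMA 2. *If $S$ is not $\gamma$-correct, there are $i\in H\setminus S$ and $j\in S\setminus H$ with $x_i-x_j\ge\gamma/\lambda$.*

PROOF. We have $\hat f\ge f_{(K)}$ on $H$ and $\hat f\le f_{(K)}$ off $H$. Also $|H\setminus S|=|S\setminus H|$. If some $j\in S$ has $f_j\le f_{(K)}-\gamma$, then $j\notin H$ and $\hat f_j=f_{(K)}-\gamma$, so any $i\in H\setminus S$ completes the pair. If some $i\notin S$ has $f_i>f_{(K)}+\gamma$, then $i\in H$ and $\hat f_i=f_i$, so any $j\in S\setminus H$ completes the pair. □

THEOREM 3. *Let $0<\rho<1$. Run Algorithms 1 and 2 with, respectively,*

$$\gamma=\frac{4K}{\epsilon n}\Big(\ln\frac{2K}{\rho}+\ln U\Big)\qquad\text{and}\qquad\gamma=\frac{8K}{\epsilon n}\ln\frac U\rho .$$

*Then $S$ is $\gamma$-correct with probability at least $1-\rho/2$.*

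PROOF. For Algorithm 1, fix $i\in H$ and $j\notin H$ with $x_i-x_j\ge\gamma/\lambda$. If $j$ is selected and $i$ is not, then the first draw to land in $\{i,j\}$ is $j$. Given the round of that draw and all earlier draws, this has probability $e^{x_j}/(e^{x_i}+e^{x_j})\le e^{-\gamma/\lambda}$. There are at most $KU$ such pairs. By Lemma 2, the failure probability is at most $KUe^{-\gamma/\lambda}=\rho/2$.

For Algorithm 2, the pair in Lemma 2 satisfies $Z_j-Z_i\ge\gamma/\lambda$. So failure requires $Z_i\le-\gamma/2\lambda$ for some $i\in H$, or $Z_j\ge\gamma/2\lambda$ for some $j\notin H$. These $U$ events have total probability at most $\frac U2e^{-\gamma/2\lambda}=\rho/2$. □

THEOREM 4. *For either algorithm, with probability at least $1-\rho$, every estimate is within $\eta=\frac{2K}{\epsilon n}\ln\frac K\rho$ of the true frequency.*

PROOF. Each of the $K$ errors exceeds $\eta$ in absolute value with probability $e^{-\eta/\mu}=\rho/K$. □

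Applying Theorem 4 with $\rho/2$ in place of $\rho$, the conclusions of Theorems 3 and 4 hold together with probability at least $1-\rho$. In the terminology of [1], both algorithms are $\big(\rho,\gamma,\frac{2K}{\epsilon n}\ln\frac{2K}\rho\big)$-useful.

## 4. GENERAL RANKING

Secs. 3.3 and 3.4 use only that $f$ is a real vector of length $U$ whose entries change by at most $\Delta$ between neighbors. Theorems 2–4 therefore hold for arbitrary scores of sensitivity $\Delta$, with $1/n$ replaced by $\Delta$. This is the ranking result of [1, Sec. 5]. Neither the scores nor $\gamma$ need be multiples of $\Delta$.

Two further statements follow from the same proof. First, Theorem 2 holds for any preprocessing that satisfies (1). Second, if $f+a\le f'\le f+b$ for real numbers $a\le b$, then (4) becomes

$$P(f')\le W(f+b)\,R(f+a)=e^{K(b-a)/\lambda}P(f).$$

This recovers the known halving of the privacy cost of selection when all scores move in the same direction [4, 15].

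## 5. RELATED WORK

**The original analysis.** Bhaskar et al. [1] bound the sensitivity of truncated frequencies by a case analysis with two tables. They treat Algorithm 1 by composing $K$ exponential mechanisms. For Algorithm 2 they integrate over the winners' noisy scores, identify a worst perturbation, and use translation invariance to move that perturbation onto the winners. The integral behind (3) and the use of translation invariance come from their proof.

**Couplings.** Report Noisy Max is the case $K=1$ of the Laplace rule [7]. Dwork, Su and Zhang [8] and Qiao, Su and Zhang [14] prove pure privacy for general $K$ by coupling. Ding et al. [4] use a coupling that also permits releasing the order and the noisy gaps. Such a proof constructs a shift of the noise, checks that it preserves the output, and bounds the change in density. For the Laplace rule alone, with the sensitivity already known, this too takes only a few lines, and (3) rests on the same property of the Laplace density. Our saving over this route concerns the full theorem, since truncation and Algorithm 1 no longer need arguments of their own beyond (1) and (2).

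**Unified analyses.** The closest work is that of Shekelyan and Loukides [15]. They prove privacy of the selected set for every noise distribution whose log-survival function is Lipschitz, a wider class than we consider. Their proof conditions on the best losing score and reduces to a worst neighbor by monotonicity and shift invariance. McKenna and Sheldon [11] make that reduction for $K=1$. To reach Algorithm 1 this way, one also needs its equivalence with Gumbel noise, given by Durfee and Rogers [5].

The table lists what each route uses to prove that both selection steps are private.

| | Separate proofs [1, 4, 8] | Unified proof [5, 15] | This paper |
|---|---|---|---|
| Truncation | sensitivity lemma | sensitivity lemma | observation (1) |
| Algorithm 1 | exponential mechanism theorem, $K$-fold adaptive composition | Gumbel equivalence, Gumbel tail estimate | formula (2) |
| Algorithm 2 | coupling and its cost | Laplace tail estimate | formula (3) |
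| Common step | none | conditioning, worst-neighbor reduction, product of tail ratios | line (4) |

The worst-neighbor reduction needs the probability of an output to increase with each winner's score. This fails for ordered lists: as $x_{i_2}\to\infty$, the probability of $(i_1,i_2)$ tends to zero. Lemma 1 has no such restriction.

**Other ingredients.** Bounding the weight and the normalizer separately is the idea of McSherry and Talwar [12]. Gupta et al. [10] apply it directly to a sequence of exponential draws, and (2) is the Plackett–Luce formula [13]. Comparing a vector with two translates of another is the device used by Crandall and Tartar [3] for order-preserving maps that commute with constants. Applied to (1), it also gives the sensitivity lemma. The union bounds in Sec. 3.4 are of the kind used in [1, 7, 9]. What we add is the observation that the Laplace rule, like repeated exponential sampling, has a monotone normalizer, so that (4) covers both rules together with their preprocessing. We know of no earlier proof in this form.

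## 6. CONCLUSIONS

The two algorithms of [1] are private for the same reason. The probability of a list is invariant under a common shift of the frequencies, and it is the product of a nondecreasing exponential weight and a nonincreasing factor. Their utility follows from one lemma about a misordered pair and two union bounds. The argument bounds the worst-case likelihood ratio, so it does not give the $\sqrt K$ dependence available under approximate differential privacy [8, 14]. It would be interesting to find an equally short proof of that bound.
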